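# Weakness of Strategy Sets: Hausdorff Dimensions of Regular Tree Languages Are Computable, but Comparing Them Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavezza, Alrajeh and György rank GR(1) assumptions by the Hausdorff dimension of the traces that satisfy them. The freedom left to a reactive environment, however, lies in the strategies that satisfy an assumption, and the two views can give opposite rankings. These strategies form a regular language of infinite trees. We study the Hausdorff dimension of such languages, in the metric that compares trees level by level. We prove that the dimension of every nonempty language given by a nondeterministic parity tree automaton can be computed to any prescribed precision. This covers LTL with auxiliary variables and all of monadic second-order logic. We also prove that it is undecidable whether two such dimensions are equal, or whether one is at most the other. Undecidability holds already for strongly connected, aperiodic safety automata, and hence for GR(1) initial conditions and invariants with auxiliary variables. For deterministic automata over a common alphabet whose accepting components are aperiodic, comparison is decidable. We apply this case to a lift controller benchmark.

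## 1 Introduction

A specification for reactive synthesis is often unrealizable because it assumes too little about the environment. It can usually be repaired in many ways, and one would like the repair that restricts the environment least [6]. Most candidate assumptions are incomparable under implication. Cavezza, Alrajeh and György [5] therefore proposed to rank them by the Hausdorff dimension of their $\omega$-languages.

An environment cannot choose a trace, since it controls only some of the variables. It chooses a strategy, which must satisfy the assumption whatever the system does. Consider the lift of [5], where a pressed button stays pressed until the lift reaches its floor. The assumption "button 1 is released infinitely often" excludes few traces, and the trace measure ranks it as weaker than "button 1 is pressed infinitely often". Yet the environment can guarantee it only by never pressing the button.

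We therefore measure the set of strategies itself. This set is a regular language of infinite trees. The method used for words, which determinizes an automaton and takes a spectral radius, is no longer available. Tree automata cannot be determinized, and a constant fraction of every finite prefix lies on its boundary. Our results are as follows.

1. The dimension of every nonempty regular tree language is computable to arbitrary precision, with an explicit error bound (Theorem 1).
2. For deterministic automata with aperiodic accepting components, it is the logarithm of an algebraic number that can be found exactly (Theorem 2).
3. For nondeterministic automata, exact comparison of dimensions is undecidable, even for strongly connected, aperiodic safety automata (Theorem 3).

Theorems 1 and 3 are the main results. To our knowledge, the first is the first algorithm for the dimension of arbitrary regular tree languages. The other separates this dimension from its two closest relatives, the dimension of regular $\omega$-languages and the probability of regular tree languages, both of which can be compared exactly.

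Sec. 2 discusses related work and Sec. 3 fixes notation. Sec. 4 states the problem, and Sec. 5 presents the measure and the theorems. Sec. 6 treats the lift, and Sec. 7 concludes. The longer proofs are in the appendix.

## 2 Related Work

The Hausdorff dimension of a regular $\omega$-language is the logarithm of the spectral radius of an integer matrix, by work of Merzenich and Staiger [15, 20]. The measure of [5] is a pair $(d_1,d_2)$ of such dimensions. The first is that of the formula, and the second is that of the traces removed by its fairness conditions. Georgescu, Alrajeh and Uchitel [10] still regard the meaningful comparison of non-nested formulae as a gap in the literature.

The closest result on trees is due to Ban, Lai and Wu [1]. They give a formula for the dimension of irreducible Markov hom tree-shifts, where a single matrix constrains the labels of every parent and child. These are particular deterministic safety languages. The minimization over phases, the minimax argument and the nonlinear eigenvalues below have counterparts in their work. Dimensions have also been computed for tree languages describing branch groups [2, 8], where homogeneity reduces the problem to counting prefixes. We allow nondeterminism, reducibility and arbitrary parity conditions.

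Niwiński, Parys and Skrzypczak [17] proved that the probability that a uniformly random tree belongs to a regular language is a computable algebraic number. That probability is zero whenever the dimension is below one, so it does not distinguish such languages.

Our undecidability proof uses a variational formula and a recursion that Kenyon, Peres and Solomyak [11] found for multiplicative subshifts. We reprove the version we need. It is classical that a predicate comparing levels makes monadic logic on trees undecidable [13]. Our automata have no such predicate, and we show that the dimension performs the comparisons for them. The total variation distance between labelled Markov chains is another quantity that can be approximated but not compared [12]. We also use end components [7] and almost-sure acceptance [4].

## 3 Preliminaries

**Trees and Automata.** Fix a set $B$ of $b\ge2$ directions and an alphabet $\Sigma$ of $r\ge2$ letters. Logarithms and entropies are in base $r$. A *tree* is a map $t:B^*\to\Sigma$, and $t_v$ is its subtree at node $v$. The *level* of $v$ is $|v|$. The *prefix* $t|_n$ of depth $n$ is the restriction of $t$ to the $N_n=(b^n-1)/(b-1)$ nodes of level less than $n$. We write $[u]$ for the set of trees with prefix $u$. The set $B^\omega$ of branches carries the uniform measure.

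A *parity tree automaton* has a finite set of states $Q$, an initial state $q_0$, transitions $\Delta\subseteq Q\times\Sigma\times Q^B$, and a priority for each transition. A transition consists of a source, a letter and $b$ child states. A *run* on $t$ assigns transitions to the nodes, consistently with the labels and with one another. A branch is *accepting* if the greatest priority seen infinitely often on it is even. We write $L_q$ for the set of trees having a run from $q$ with all branches accepting, and $L=L_{q_0}$. The automaton is *deterministic* if each source and letter have at most one transition. It is a *safety* automaton if all priorities are $0$.

The languages of these automata are called *regular*. They are effectively the languages definable in monadic second-order logic (MSO), and their emptiness is decidable [19, 21]. We assume $L\ne\varnothing$ and *trim* the automaton by deleting every state $q$ with $L_q=\varnothing$.

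A *finite run* $\pi$ assigns transitions to a finite, possibly empty, prefix-closed set of nodes. Its *frontier* $\partial\pi$ consists of the minimal nodes outside this set. Each $v\in\partial\pi$ receives a state $\pi(v)$, and $\sum_{v\in\partial\pi}b^{-|v|}=1$.

**Strategies, LTL and GR(1).** Consider a party that reads the variables $\mathcal I$ and writes the variables $\mathcal O$, both nonempty. A *strategy* is a tree with $B=2^{\mathcal I}$ and $\Sigma=2^{\mathcal O}$. On the branch $i_1i_2\dots$ it produces the trace with $n$th letter $t(i_1\dots i_{n-1})\cup i_n$. This is the timing of the environment in GR(1) synthesis [3]. For the system, which moves second, replace each of its variables $y$ by $\mathsf Xy$.

For an LTL formula $\phi$, let $S(\phi)$ be the set of strategies all of whose traces satisfy $\phi$. Running a deterministic word automaton for $\phi$ along every branch gives a deterministic tree automaton for $S(\phi)$.

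A specification may also use *auxiliary variables* $\mathcal Z$, which the party writes but which are not part of its visible behaviour. The set $S(\exists\mathcal Z.\phi)$ is obtained by erasing them from the strategies for $\phi$. It is accepted by a nondeterministic automaton.

Conversely, let a safety automaton over $2^{\mathcal I}$ and $2^{\mathcal O}$ be given, and let $\mathcal Z$ encode a transition. An initial condition says that its source is $q_0$. An invariant says that its letter is the one written, and that the next source is the child state in the direction read. So the language has the form $S(\exists\mathcal Z.(\phi^{init}\wedge\phi^{inv}))$, with a GR(1) initial condition and invariant.

## 4 Problem Statement

Write $\mathrm{wk}(\phi)$ for the weakness of $\phi$, with larger values meaning weaker. The first requirement is that of [5].

**Axiom 1.** If $\phi_1\to\phi_2$ is valid, then $\mathrm{wk}(\phi_1)\le\mathrm{wk}(\phi_2)$.

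Traces that no admissible strategy produces give the party no freedom. We therefore strengthen the axiom.

**Axiom 2.** If $S(\phi_1)\subseteq S(\phi_2)$, then $\mathrm{wk}(\phi_1)\le\mathrm{wk}(\phi_2)$.

The trace measure violates Axiom 2, as Sec. 6 shows. The dimension of $S(\phi)$ satisfies it, and we ask two questions about this dimension. Can it be computed to a given precision? Can one decide which of two formulae is weaker?

## 5 Weakness Measure of Strategy Sets

Two distinct trees are at distance $r^{-N_n}$, where $n$ is the greatest depth at which their prefixes agree. Up to normalization this is the metric of [1, 2]. The set of all trees has dimension $1$.

**Definition 1 (Dimension and weakness).** For a set $X$ of trees, let
$$\mathcal H^s(X)=\lim_{n\to\infty}\ \inf_U\ \sum_{u\in U}r^{-sN_{\mathrm{depth}(u)}},$$
where $U$ ranges over sets of prefixes of depth at least $n$ with $X\subseteq\bigcup_{u\in U}[u]$. The *Hausdorff dimension* is $\dim X=\inf\{s\ge0:\mathcal H^s(X)=0\}$. The *weakness* of $\phi$ is $\mathrm{wk}(\phi)=\dim S(\phi)$, or $-\infty$ if $S(\phi)$ is empty.

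Dimension is monotone, and the dimension of a countable union is the supremum of the dimensions. For a probability measure $\mu$, let $H_n(\mu)$ be the Shannon entropy of $t|_n$, and put
$$\bar H_n(\mu)=(b-1)b^{-n}H_n(\mu)\in[0,1],\qquad I_n^\mu(t)=-(b-1)b^{-n}\log\mu[t|_n].$$
We use two standard facts [14].

- *Mass distribution principle.* If $\mu$-almost every $t$ lies in $X$ and has $\liminf_n I^\mu_n(t)\ge s$, then $\dim X\ge s$.
- *Frostman's lemma.* If $X$ is compact and $\dim X>s\geq 0$, some probability measure $\mu$ on $X$ has $\mu[u]=O(r^{-sN_{\mathrm{depth}(u)}})$. In particular, $\liminf_n\bar H_n(\mu)\ge s$.

### 5.1 Dimension and Acceptance Conditions

Two trees are *$\varepsilon$-close* if they differ on at most an $\varepsilon$ fraction of every level.

**Lemma 1.** *Suppose that, for every $\varepsilon>0$, each tree of $X$ is $\varepsilon$-close to a tree of $Y$. Then $\dim X\le\dim Y$.*

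*Proof.* Let $\varepsilon\le1/2$ and $\eta=\varepsilon-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$. At most $r^{\eta N_n}$ prefixes of depth $n$ differ from a given one in at most $\varepsilon N_n$ places. Replacing each prefix in a cover of $Y$ by these neighbours gives a cover of $X$. Hence $\mathcal H^{s+\eta}(X)\le\mathcal H^s(Y)$. Let $\varepsilon\to0$. ∎

Let $L_q^{as}$ be the set of trees having a run from $q$ in which almost every branch is accepting.

**Lemma 2.** $\dim L_q^{as}=\dim L_q$.

*Proof.* The rejecting branches of such a run lie in an open set of measure at most $\varepsilon$. This open set consists of the branches through some antichain of nodes. At each of these nodes, substitute a tree accepted from its state, which exists by trimming. The result is in $L_q$ and is $\varepsilon$-close to the original. Apply Lemma 1 and the inclusion $L_q\subseteq L_q^{as}$. ∎

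An *end component* is a nonempty set of transitions whose graph, with an edge from each source to each of its child states, is strongly connected. A state is *recurrent* if it occurs in an end component. An end component is *good* if its greatest priority is even. The maximal good end components are the *accepting components*. They have disjoint state sets, because two good end components sharing a state have a good union.

Let $p$ be the least common multiple of the periods of the accepting components. Take the product of the automaton with a counter of levels modulo $p$. Each accepting component splits into good end components of period exactly $p$, and every good end component of the product lies in one of them. We may therefore assume that the automaton is *normalized*:

- each state has a clock value $c(q)\in\mathbb Z_p$, with $c(q_0)=0$;
- every transition increases the clock by one;
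- every accepting component has period $p$.

For $q$ in an accepting component $C$, let $X_q$ be the compact set of trees having a run from $q$ that uses only transitions of $C$. Priorities are ignored here. For any other $q$, let $X_q$ consist of one fixed tree. For a finite run $\pi$, let $X_\pi$ be the set of trees that carry the labels of $\pi$ and satisfy $t_v\in X_{\pi(v)}$ for all $v\in\partial\pi$.

**Lemma 3.** *For every $m$, $\dim L\le\sup_\pi\dim X_\pi$, where $\pi$ ranges over the finite runs from $q_0$ with frontier $B^n$ for some $n\ge m$.*

*Proof.* Fix $t\in L$, an accepting run and $\varepsilon>0$. On almost every branch, each transition seen infinitely often is followed infinitely often by each direction. These transitions thus form an end component, which is good. So for large $n$, all branches outside a set of measure $\varepsilon$ stay in a single accepting component from level $n$ on.

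Let $\pi$ be the run cut at level $n$, and let $v\in\partial\pi$. If $\pi(v)$ is in no accepting component, replace $t_v$ by the tree of $X_{\pi(v)}$. If $\pi(v)$ is in the component $C$, consider the minimal nodes at or below $v$ whose transition is outside $C$. Each has a state $q$ in $C$, and we replace its subtree by a tree of $X_q$.

The new tree is in $X_\pi$. All branches through a replaced node are exceptional, so it is $\varepsilon$-close to $t$. Apply Lemma 1 to the countable union of the sets $X_\pi$. ∎

### 5.2 Dimension of Regular Tree Languages

Let $m$ be a positive multiple of $p$, and let $\theta$ be a probability vector indexed by $\mathbb Z_p$. For $q$ in an accepting component $C$, define
$$F_m(q,\theta)=\max_\nu\sum_{k=1}^m\theta_{c(q)+k}\,\bar H_k(\nu),\qquad g_m(q,\theta)=\frac pm\max_{q'\text{ in }C}F_m(q',\theta),$$
where $\nu$ ranges over the distributions on the depth-$m$ prefixes of $X_q$. For other states put $g_m(q,\theta)=0$. Then $0\le g_m\le1$. Next, let
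$$\Gamma_m(q,\theta)=\sup_{\pi\text{ from }q}\ \sum_{v\in\partial\pi}b^{-|v|}g_m(\pi(v),\theta).$$
By induction on the depth of $\pi$, this is the least nonnegative solution, for $g=g_m(\cdot,\theta)$, of
$$\Gamma(q)=\max\Big\{g(q),\ \max_{(q,a,(q_i))\in\Delta}\frac1b\sum_{i\in B}\Gamma(q_i)\Big\}.\tag{1}$$

Let $\Pi_m$ be the finite set of runs from $q_0$ in which each branch stops at its first recurrent state or at level $m$, whichever comes first. Finally, put
$$D_m=\max_{\pi\in\Pi_m}\ \min_\theta\ \sum_{v\in\partial\pi}b^{-|v|}\,\Gamma_m(\pi(v),\theta).$$

**Theorem 1.** *For a trimmed, normalized, nondeterministic parity tree automaton with nonempty language $L$,*
$$D_m-\frac\tau m-\lambda_m\ \le\ \dim L\ \le\ D_m+\frac{\kappa p}m,$$
*where $\kappa=1+\log|Q|$, $\tau=|Q|(2b|\Delta|)^{|Q|}$ and $\lambda_m=(1-b^{-|Q|})^{\lfloor m/|Q|\rfloor}$. Consequently, there is an algorithm that takes a parity tree automaton or MSO formula with nonempty language, and a rational $\varepsilon>0$, and returns the dimension to within $\varepsilon$.*

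*Proof sketch (full proof in Appendix A).* For the upper bound, we reveal the states of a run on every $m$th level. This costs much information near those levels, but only $O(1/m)$ on average over the levels. For the lower bound, we plant optimal prefixes of depth $m$ at random places. Their boundaries are then spread over the levels, so that every deep level attains the average for its residue modulo $p$. The minimax theorem balances the residues. ∎

### 5.3 Formulae without Auxiliary Variables

For an accepting component $C$ of a deterministic automaton, define a map on positive vectors indexed by the states of $C$:
$$\Psi_C(x)_q=\sum_{(q,a,(q_i))\in C}\ \prod_{i\in B}x_{q_i}^{1/b}.$$
For $b=1$ this would be the adjacency matrix used in [5].

**Theorem 2.** *Let a trimmed deterministic automaton with nonempty language $L$ have only aperiodic accepting components. Each $\Psi_C$ has a positive eigenvector, with a uniquely determined eigenvalue $\Lambda_C$. Put $g(q)=\log\Lambda_C$ for $q$ in $C$, and $g(q)=0$ elsewhere. Then $\dim L=\Gamma(q_0)$ for the least nonnegative solution $\Gamma$ of (1). The number $r^{\dim L}$ is algebraic and can be computed exactly. Comparison is therefore decidable for such automata over a common alphabet.*

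The proof is in Appendix B.

*Remark 1.* Periodic components raise questions of number theory. Take $b=2$, and let the leftmost branch spell the binary digits of a number $w\in[0,1]$. Its $i$th digit governs the subtree of measure $2^{-i}$ hanging off that branch. For digit 1, nodes on even levels carry any of three letters. For digit 0, nodes on odd levels carry any of two letters. All other labels are fixed.

A deterministic safety automaton checks this, and can also forbid a given block of digits. With $\alpha=w\log3$ and $\beta=(1-w)\log2$, Theorem 1 gives the dimension as the maximum of $\frac13\min\{2\alpha+\beta,\alpha+2\beta\}$ over the permitted $w$. The only maximizer in $[0,1]$ is $\log_62$. A comparison algorithm for periodic deterministic automata would thus decide which blocks occur in the binary expansion of $\log_62$.

### 5.4 Comparing Dimensions

Theorem 2 fails without determinism, even when all the transitions form a single aperiodic accepting component.

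**Theorem 3.** *From a two-counter machine one can construct two strongly connected, aperiodic, nondeterministic safety automata, with $b=2$ and $r=4$, whose languages $M_0$ and $M_1$ satisfy*
$$\dim M_0>\dim M_1\ \text{ if the machine halts},\qquad\dim M_0=\dim M_1\ \text{ otherwise}.$$
*Hence both $=$ and $\le$ between dimensions of regular tree languages are $\Pi^0_1$-complete.*

*Proof sketch (full proof in Appendix C).* We encode a purported computation by marks on the teeth of a comb. The computation is correct exactly when certain marks lie at matching levels. A mismatch causes some label to be revealed before another label that depends on it. In that case an isometry can flip the parity of the first label. The two languages differ only in a parity condition, so they are isometric when every purported halting computation contains an error. Along a correct halting computation, strict concavity of the square root preserves a difference between the two parities. ∎

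The translations of Sec. 3 give the following answer to our two questions.

**Corollary 1.** *The weakness of an LTL formula with auxiliary variables is computable to any precision. It is undecidable whether $\mathrm{wk}(\phi_1)\le\mathrm{wk}(\phi_2)$, even for GR(1) formulae $\exists\mathcal Z.(\phi^{init}\wedge\phi^{inv})$ with one variable read and two visible variables written.*

## 6 Evaluation

We apply Theorem 2 by hand to the lift assumptions $\phi^{\mathcal E}$ of [5]. The environment writes three buttons $\mathit{btn}_i$, initially false, and reads three floor signals $\mathit{flr}_i$. For each $i$ it must satisfy
$$\mathsf G\big((\mathit{btn}_i\wedge \mathit{flr}_i)\to\mathsf X\neg \mathit{btn}_i\big)\ \wedge\ \mathsf G\big((\mathit{btn}_i\wedge\neg \mathit{flr}_i)\to\mathsf X\,\mathit{btn}_i\big).$$

**Weakness of the initial assumptions.** A button is free ($F$), forced to be true ($T$), or forced to be false ($Z$). The eigenvalue equations for one button are
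$$\Lambda x_F=x_F+\sqrt{x_Tx_Z},\qquad\Lambda x_T=\sqrt{x_Tx_Z},\qquad\Lambda x_Z=x_F.$$
They give $\Lambda^3=\Lambda^2+1$, so $\Lambda\approx1.4656$. The product automaton for three buttons is strongly connected and aperiodic, with eigenvalue $\Lambda^3$. Thus $\mathrm{wk}(\phi^{\mathcal E})=\log_8\Lambda^3\approx0.5515$.

**Traces and strategies.** The table lists four refinements $\phi^{\mathcal E}\wedge\psi$. Its trace values are $\log_{64}27$, $\log_{64}18$ and $\log_{64}9$. When $d_1$ ties, the measure of [5] regards the formula with smaller $d_2$ as weaker.

| $\psi$ | $d_1$ | $d_2$ | $\mathrm{wk}$ |
|---|---|---|---|
| $\mathsf{GF}\,\mathit{btn}_1$ | 0.792 | 0.695 | 0.551 |
| $\mathsf{GF}\,\neg \mathit{btn}_1$ | 0.792 | 0.528 | 0.368 |
| $\mathsf{G}\,\neg \mathit{btn}_1$ | 0.695 | no fairness | 0.368 |
| $\mathsf{GF}\,\mathit{flr}_1$ | 0.792 | 0.528 | $-\infty$ |

In the first row the whole automaton remains one accepting component. In the second, trimming deletes state $T$ of button 1, since the system may never visit floor 1. This leaves $\log_8\Lambda^2$. The two measures thus order the first two rows in opposite ways. The second and third rows have the same strategies but different $d_1$, so the trace measure violates Axiom 2. The last row ties with the second on traces, although no environment can guarantee it.

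## 7 Conclusion

The Hausdorff dimension of a regular tree language can always be approximated, but two such dimensions cannot in general be compared. For assumptions with auxiliary variables, one can therefore select from finitely many candidates one that is weakest up to any tolerance. No algorithm always selects an exactly weakest one.

The general algorithm enumerates all prefixes of depth $m$ and is not practical. Like the trace measure, ours is not strictly monotone. It also ignores constraints on a null set of the opponent's behaviours, which suggests measuring controllers on the tree of legal inputs only. Comparison with a rational threshold remains open, as does comparison for periodic deterministic automata.

## References

1. Ban, J.-C., Lai, G.-Y., Wu, Y.-L.: Hausdorff dimensions of irreducible Markov hom tree-shifts. arXiv:2401.05320
2. Bartholdi, L., Noce, M.: Tree languages and branched groups. arXiv:2203.12963
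3. Bloem, R., Jobstmann, B., Piterman, N., Pnueli, A., Sa'ar, Y.: Synthesis of Reactive(1) designs. J. Comput. Syst. Sci. 78 (2012)
4. Carayol, A., Haddad, A., Serre, O.: Randomization in automata on infinite trees. ACM Trans. Comput. Log. 15 (2014)
5. Cavezza, D.G., Alrajeh, D., György, A.: A weakness measure for GR(1) formulae. arXiv:1805.03151
6. Chatterjee, K., Henzinger, T.A., Jobstmann, B.: Environment assumptions for synthesis. CONCUR (2008)
7. de Alfaro, L.: Formal Verification of Probabilistic Systems. PhD thesis, Stanford (1997)
8. Fariña-Asategui, J.: An algorithm to compute the Hausdorff dimension of regular branch groups. arXiv:2502.09113
9. Gaubert, S., Gunawardena, J.: The Perron–Frobenius theorem for homogeneous, monotone functions. Trans. Amer. Math. Soc. 356 (2004)
10. Georgescu, T.-A., Alrajeh, D., Uchitel, S.: Learning to adapt GR(1) specifications through degradation. arXiv:2609.12231
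11. Kenyon, R., Peres, Y., Solomyak, B.: Hausdorff dimension for fractals invariant under the multiplicative integers. arXiv:1102.5136
12. Kiefer, S.: On computing the total variation distance of hidden Markov models. ICALP (2018)
13. Läuchli, H., Savioz, C.: Monadic second order definable relations on the binary tree. J. Symb. Log. 52 (1987)
14. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press (1995)
15. Merzenich, W., Staiger, L.: Fractals, dimension, and formal languages. RAIRO Inform. Théor. Appl. 28 (1994)
16. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
17. Niwiński, D., Parys, P., Skrzypczak, M.: On the computability of measures of regular sets of infinite trees. arXiv:2304.12158
18. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
19. Rabin, M.O.: Decidability of second-order theories and automata on infinite trees. Trans. Amer. Math. Soc. 141 (1969)
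20. Staiger, L.: The Hausdorff measure of regular ω-languages is computable. Bull. EATCS 66 (1998)
21. Thomas, W.: Languages, automata, and logic. Handbook of Formal Languages, vol. 3. Springer (1997)

# Appendix

## A Proof of Theorem 1

### A.1 Upper Bound

**Lemma 4.** *For every state $q$, probability measure $\mu$ on $X_q$ and $n\ge0$,*
$$\sum_{k=1}^m\theta_{c(q)+n+k}\,\bar H_{n+k}(\mu)\le\kappa+\frac mp\,g_m(q,\theta).$$

*Proof.* If $q$ is in no accepting component, the left side is zero. Otherwise let $C$ be its component. For each depth-$(n+m)$ prefix of $X_q$, fix a finite run on it from $q$ within $C$. The state $s_v$ at each $v\in B^n$ is then a random variable. For $k\le m$,
$$H_{n+k}(\mu)\le N_n+b^n\log|Q|+\sum_{v\in B^n}H\big(t_v|_k\ \big|\ s_v\big).$$
The first two terms total at most $\kappa b^n$. Multiply by $(b-1)b^{-n-k}\theta_{c(q)+n+k}$ and sum over $k$. These two terms contribute at most $\kappa$.

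Given $s_v$, the prefix $t_v|_m$ is distributed on prefixes of $X_{s_v}$, and $c(s_v)=c(q)+n$. So the remaining terms contribute at most $b^{-n}\sum_v\mathbb E\,F_m(s_v,\theta)\le\frac mp g_m(q,\theta)$. ∎

Let $\pi'$ be a run as in Lemma 3, with frontier $B^n$, and let $0\le s<\dim X_{\pi'}$. Take a measure $\mu$ from Frostman's lemma, and let $\mu_v$ be the law of $t_v$. Subadditivity of entropy gives
$$\bar H_{n+k}(\mu)\le b^{-n}\sum_{v\in B^n}\bar H_k(\mu_v).$$
Average this over $k=1,\dots,\ell m$ with the weights $\frac p{\ell m}\theta_{n+k}$, which sum to $1$. Apply Lemma 4 to each $\mu_v$ on each of the $\ell$ intervals of length $m$. Letting $\ell\to\infty$ gives
$$s\le\frac{\kappa p}m+b^{-n}\sum_{v\in B^n}g_m(\pi'(v),\theta).$$

Since $n\ge m$, the run $\pi'$ extends some $\pi\in\Pi_m$. By the definition of $\Gamma_m$, the last term is at most $\sum_{v\in\partial\pi}b^{-|v|}\Gamma_m(\pi(v),\theta)$. This holds for every $\theta$, so $s\le D_m+\kappa p/m$. Lemma 3 now gives the upper bound.

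### A.2 Lower Bound

Call $f\in[0,1]^{\mathbb Z_p}$ *feasible at $q$* if there is a probability measure $\mu$ such that $\mu$-almost every $t$ lies in $L_q^{as}$ and satisfies
$$\liminf_n\big(I^\mu_n(t)-f_{c(q)+n}\big)\ge0.$$
Let $K_q$ be the closure of the set of these vectors. A point mass shows that $0\in K_q$. Lemma 2 and the mass distribution principle give
$$\dim L\ge\min_jf_j\qquad\text{for all }f\in K_{q_0}.\tag{2}$$

Given a finite run $\pi$ from $q$, generate the subtrees at its frontier independently from measures $\mu_v$. The resulting measure has $I_n^\mu(t)=\sum_vb^{-|v|}I^{\mu_v}_{n-|v|}(t_v)$ for large $n$, and $c(\pi(v))=c(q)+|v|$. Hence
$$\sum_{v\in\partial\pi}b^{-|v|}K_{\pi(v)}\subseteq K_q.\tag{3}$$

**Lemma 5.** *If $q$ is recurrent, then $K_q$ is convex.*

*Proof.* In an end component containing $q$, use at each state a transition that begins a shortest nonempty path to $q$. In the resulting run from $q$, almost every branch visits $q$ infinitely often. Stop each branch at its first visit after a large level, or else at a much larger level. For any $\varepsilon>0$, this gives a finite run whose frontier nodes with state $q$ have weights $b^{-|v|}\le\varepsilon$, and total weight at least $1-\varepsilon$.

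Let $f,f'\in K_q$ and $\alpha\in[0,1]$. Split these nodes into two groups whose weights are within $2\varepsilon$ of $\alpha$ and $1-\alpha$. Apply (3) with $f$ on the first group, $f'$ on the second and $0$ elsewhere. Then let $\varepsilon\to0$. ∎

**Lemma 6.** *Let $q$ and $q^*$ lie in an accepting component $C$, and let $\nu$ be a distribution on the depth-$m$ prefixes of $X_{q^*}$. The following vector is feasible at $q$:*
$$f_j=\frac p{m+\tau}\sum_{\substack{1\le k\le m\\c(q^*)+k=j}}\bar H_k(\nu).$$

*Proof.* For each $u$ in the support of $\nu$, fix a finite run on $u$ from $q^*$ within $C$. We generate a tree and a run from the top down. The root is *free* and has state $q$.

- At a free node with state $q^*$, toss a fair coin. On heads, *plant a block*: draw $u$ from $\nu$, copy $u$ and its run, and declare its frontier free.
- On tails, and at all other free nodes, choose uniformly a transition of $C$ from the current state. Declare the children free.

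The *type* of a node is $(u,w)$ if it has position $w$ in a planted copy of $u$, and is its transition otherwise. Given the types up to some level, the subtrees rooted at that level are independent.

Along a uniformly random branch, the types form a finite Markov chain. It is irreducible, since from a free node any path of $C$ can be followed and any block can be planted. Its period is $p$: the clock makes all cycle lengths multiples of $p$, and all cycles of $C$ occur. Almost surely the chain uses exactly the transitions of $C$, each infinitely often. By Fubini's theorem, the generated tree is almost surely in $L_q^{as}$.

From a free node, the branch meets a planting within $|Q|$ nodes with probability at least $(2b|\Delta|)^{-|Q|}$. So the mean time between plantings is $m+\tau'$ for some $\tau'\le\tau$. Let $Z_n(u)$ be the fraction of level $n$ at which $u$ is planted. We claim that almost surely
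$$Z_n(u)-\frac{p\,\nu(u)}{m+\tau'}\,\mathbf 1\big[c(q)+n=c(q^*)\big]\longrightarrow0.\tag{4}$$

To see this, condition on the types up to level $\lfloor n/2\rfloor$. By the convergence theorem for periodic chains, the conditional mean of the expression in (4) tends to $0$, uniformly in the condition. Also $Z_n(u)$ is an average of $b^{\lfloor n/2\rfloor}$ conditionally independent variables in $[0,1]$. Chebyshev's inequality and the Borel–Cantelli lemma give (4).

Now draw all coins and uniform transitions in advance, for every node and state, and call the outcome $\omega$. Let $\mu_\omega$ be the law of the tree given $\omega$, so that only the blocks remain random. The state of a free node is determined by $\omega$ and the completed blocks above it. By induction on the levels, $\omega$ and $t|_n$ therefore determine where blocks are planted before level $n$, and their visible parts. Thus $\mu_\omega[t|_n]$ is the product of the $\nu$-probabilities of these visible parts. Keeping only the last $m$ levels of plantings, we get
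$$I_n^{\mu_\omega}(t)\ge\sum_{k=1}^m(b-1)b^{-k}\sum_uZ_{n-k}(u)\big(-\log\nu[u|_k]\big).$$
By (4), the right side is almost surely at least $f_{c(q)+n}-o(1)$. By Fubini's theorem again, almost every $\mu_\omega$ witnesses feasibility. ∎

Fix $\theta$, and choose $q^*$ and $\nu$ attaining $g_m(q,\theta)$. Lemma 6 gives a feasible $f$ with $\theta\cdot f=\frac m{m+\tau}g_m(q,\theta)$. Combining this with (3), we obtain for every state $q$
$$\max_{f\in K_q}\theta\cdot f\ge\frac m{m+\tau}\,\Gamma_m(q,\theta).\tag{5}$$

**Lemma 7.** *For $\pi\in\Pi_m$, the frontier nodes with nonrecurrent states have total weight at most $\lambda_m$.*

*Proof.* Let $R_0$ be the set of recurrent states. Obtain $R_{j+1}$ by adding to $R_j$ every state all of whose transitions have a child in $R_j$. Suppose this process stops short of $Q$. Each remaining state then has a transition with all children among the remaining states. Choose one for each state. A bottom strongly connected component of the resulting graph is an end component outside $R_0$, a contradiction.

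So $R_{|Q|}=Q$. From any node of any run, a random branch therefore reaches a recurrent state within $|Q|$ steps with probability at least $b^{-|Q|}$. ∎

Let $\pi$ attain $D_m$. Put $K=\sum_vb^{-|v|}K_{\pi(v)}$, summing over its frontier nodes with recurrent states. This set is compact, convex by Lemma 5, and contained in $K_{q_0}$ by (3). By (2), the minimax theorem, (5) and Lemma 7,
$$\dim L\ \ge\ \max_{f\in K}\min_\theta\theta\cdot f\ =\ \min_\theta\max_{f\in K}\theta\cdot f\ \ge\ \frac m{m+\tau}(D_m-\lambda_m).$$
Since $D_m\le1$, the lower bound follows.

### A.3 Computation

Trimming, normalization and the enumeration of depth-$m$ prefixes are effective. For rational $\theta$, the number $F_m(q,\theta)$ is the maximum of a computable function on a simplex, so it can be approximated on a grid. For rational $g$, the least solution of (1) is given by a linear program, and it is $1$-Lipschitz in $g$ for the maximum norm. Finally, $g_m$ is $1$-Lipschitz in $\theta$ for the $\ell_1$ norm, so the minimum over $\theta$ can also be approximated on a grid.

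Thus $D_m$ is computable to any precision. The error terms are explicit and tend to $0$, which proves the theorem. ∎

## B Proof of Theorem 2

Here $p=1$, so we omit $\theta$. For a distribution $\nu$, let $h_j\le b^j$ be the entropy of level $j$ given the earlier levels. Then
$$\sum_{k=1}^m\bar H_k(\nu)=\sum_{j<m}(b^{-j}-b^{-m})h_j.$$
So $F_m(q)$ differs by at most $1$ from $U_m(q)=\max_\nu\sum_{j<m}b^{-j}h_j$.

By determinism, the root letter $a$ fixes the child states $q_{a,i}$. Given $a$, the conditional entropy of a level is at most the sum of the corresponding entropies in the $b$ subtrees. Equality holds when the subtrees are independent. Hence
$$U_m(q)=\max_P\Big(H(P)+\sum_aP(a)\,\frac1b\sum_iU_{m-1}(q_{a,i})\Big),$$
where $P$ ranges over distributions on the letters allowed by $C$ at $q$. The identity
$$\max_P\Big(H(P)+\sum_aP(a)z_a\Big)=\log\sum_ar^{z_a}\tag{6}$$
gives $r^{U_m}=\Psi_C^m(\mathbf 1)$.

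Gaubert and Gunawardena [9] prove that a monotone map on positive vectors, homogeneous of degree one, has a positive eigenvector if its graph is strongly connected. This graph has an edge $q\to q'$ if coordinate $q$ of the image tends to infinity with $x_{q'}$, the other coordinates being $1$. For $\Psi_C$ it is the graph of $C$.

Bounding $\mathbf 1$ between two multiples of the eigenvector gives $U_m(q)=m\log\Lambda_C+O(1)$. This shows that $\Lambda_C$ is unique and that $g_m\to g$. Nonrecurrent states have $g_m=0$, so (1) gives $D_m=\Gamma_m(q_0)$. Theorem 1 then yields $\dim L=\Gamma(q_0)$.

The number $\Lambda_C$ is definable without parameters in the ordered field of reals. It is therefore algebraic, and computable by quantifier elimination. System (1) describes optimal stopping in a finite Markov decision process with nonnegative rewards, which has a memoryless optimal strategy [18]. Each memoryless strategy stops in $C$ with a computable rational probability $w_C$. So $r^{\dim L}$ is the largest of finitely many computable algebraic numbers $\prod_C\Lambda_C^{w_C}$. ∎

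## C Proof of Theorem 3

Let $B=\{0,1\}$ and $\Sigma=\{0,1,2,3\}$.

### C.1 Combs

The *comb* is the set of nodes containing at most one 1. Its translates by the *roots* $v\in(0^*10^*1)^*$ partition $B^*$. There is one root at level $0$, none at level $1$, and $2^{n-2}$ at each level $n\ge2$. For a nonempty closed set $G$ of labellings of the comb, let $M(G)$ be the set of trees in which every translate is labelled by an element of $G$.

For a depth-$n$ prefix $u$ of $G$, put
$$V(u)=\sup_\mu\sum_{k\ge1}2^{-k}H_{n+k}(\mu),\qquad x(u)=r^{V(u)/2},$$
where $\mu$ ranges over the probability measures on $G\cap[u]$. These numbers are finite, since level $j$ of the comb has $j+1$ nodes. They depend only on the isomorphism type of the tree of prefixes extending $u$. Write $V(G)$ for the value at the empty prefix. The following lemma adapts [11].

**Lemma 8.** *We have $\dim M(G)=V(G)/4$. Moreover, $x(u)^2=\sum_{u'}x(u')$, where $u'$ ranges over the prefixes of $G$ extending $u$ by one level.*

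*Proof.* Conditioning on the next level gives $V(u)=\max_P\big(H(P)+\frac12\sum_{u'}P(u')V(u')\big)$. The recursion follows from (6).

For the lower bound on the dimension, label all translates independently according to a measure $\nu$ on $G$, and call the product measure $\mu$. Fix $k$. The $2^{n-k-2}$ roots of level $n-k$ contribute independent bounded terms to $-\log\mu[t|_n]$, each with mean $H_k(\nu)$. By Chebyshev's inequality and the Borel–Cantelli lemma, their contribution to $I_n^\mu(t)$ tends almost surely to $2^{-k-2}H_k(\nu)$. All contributions are nonnegative, so $\liminf_n I_n^\mu(t)\ge\frac14\sum_k2^{-k}H_k(\nu)$ almost surely. Apply the mass distribution principle.

For the upper bound, let $\mu$ be any probability measure on $M(G)$, with marginal $\mu_v$ on the translate at $v$. By subadditivity,
$$\sum_{n=1}^N\bar H_n(\mu)\le\sum_{v\text{ root},\ |v|<N}2^{-|v|}\sum_{k\ge1}2^{-k}H_k(\mu_v)\le\Big(1+\frac N4\Big)V(G).$$
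Divide by $N$ and apply Frostman's lemma. ∎

### C.2 Encoding the Machine

Take a deterministic two-counter machine started with zero counters. Its control state and zero tests determine the next control state and a change in $\{-1,0,1\}$ for each counter. A zero counter is never decremented. We may assume that the machine empties both counters before halting. Halting is undecidable and $\Sigma^0_1$-complete [16].

A *schedule* is a sequence of claimed counter values $y_i^k\in\mathbb N\cup\{\infty\}$, for steps $i=0,1,\dots$ and counters $k=1,2$, with $y_0^k=0$. The control states and the changes $e_i^k$ are computed from the zero tests on these claimed values. The sequence ends at the first step $h$ with a halting state, if there is one.

A schedule is *complete* if it ends and all its values are finite. It is *correct* if, in addition, $y_{i+1}^k=y_i^k+e_i^k$ for all $i<h$ and both $k$. A correct schedule exists exactly when the machine halts, and it is then unique.

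Step $i$ is written on *tooth $i$*, the path $0^{20i}10^*$. Put
$$R_i^k=2i+1+y_i^k,\qquad\text{and, for non-final }i,\qquad P_i^k=R_i^k+2+e_i^k.$$
For finite values, $y_{i+1}^k=y_i^k+e_i^k$ is equivalent to $R_{i+1}^k=P_i^k$. The label of tooth $i$ at level $10j$ encodes the set $\{k:R_i^k=j\}$, with $0$ encoding the empty set. We call these the *schedule labels*.

For each non-final $i$ and each $k$ there are two *tests*. A test has two *sites*, an *echo* and a *key*, placed as follows. A site whose level is infinite is absent.

| | Echo | Key |
|---|---|---|
| First test | tooth $i$, level $10P_i^k+4k-3$ | tooth $i+1$, level $10R_{i+1}^k+4k-2$ |
| Second test | tooth $i+1$, level $10R_{i+1}^k+4k-1$ | tooth $i$, level $10P_i^k+4k$ |

A key carries any letter, and an echo carries $0$ or $1$. If both sites of a test are present, the echo is $1$ exactly when the key is $0$. If the schedule ends at $h$, there is also a *bonus* site on tooth $h$, at level $10(2h+1)+9$, which carries $0$ or $1$. All remaining nodes of the comb carry $0$.

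The sites on one tooth have distinct nonzero levels modulo $10$, so they never collide. The sites at level $n$ are determined by the schedule labels at smaller levels.

Let $G$ be the set of all these labellings. For $\sigma\in\{0,1\}$, define $G_\sigma\subseteq G$ by one further condition:

> If the schedule is complete and the bonus is 1, then the sum of all keys is congruent to $\sigma$ modulo 2.

Put $M_\sigma=M(G_\sigma)$, and let $x_\sigma$ be the function $x$ for $G_\sigma$.

**The automata.** Every violation of these conditions is visible in a finite prefix, so $G_\sigma$ is closed. It is also effectively MSO-definable. The control states can be quantified along the leftmost branch. Each site lies at a bounded distance from a schedule mark or from the start of a tooth, each test involves two consecutive teeth, and MSO expresses the parity of a finite set. No condition compares levels on different teeth.

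Take a trimmed automaton for the trees whose topmost comb is in $G_\sigma$. Ignoring the priorities of a trimmed automaton yields the closure of its language, so we may take it to be a safety automaton. Record in its states whether a 1 has been read. Redirect every child that leaves the comb to the initial state, and discard unreachable states.

The result accepts $M_\sigma$. Every state leads to the initial state within two steps, so the automaton is strongly connected. The paths $11$ and $011$ give cycles of lengths $2$ and $3$, so it is aperiodic.

### C.3 Incorrect Schedules

A test *fails* if its key is present and its echo is not present at a smaller level. In a complete schedule, the first test fails exactly when $P_i^k>R_{i+1}^k$, and the second exactly when $P_i^k<R_{i+1}^k$. So a complete schedule is correct if and only if no test fails.

Define $\iota:G\to G$ as follows. If no test fails, $\iota$ changes nothing. Otherwise take the failing test whose key has the least level, breaking ties by the index of the tooth. Apply the permutation $(0\,1)(2\,3)$ to this key, and recompute its echo if it is present.

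The map $\iota$ preserves the schedule and the bonus, and is an involution. Whether a key is the chosen one depends only on schedule labels at smaller levels. Its echo, if present, lies at a greater level. So the depth-$n$ prefix of an image depends only on the depth-$n$ prefix of the argument. Thus $\iota$ induces an automorphism of the tree of prefixes of $G$.

For an incomplete schedule, the parity condition is vacuous. For a complete but incorrect one, $\iota$ flips the parity of the sum of the keys. Therefore:

$$\iota\text{ exchanges the parts of }G_0\text{ and }G_1\text{ whose schedule is not correct.}\tag{7}$$

If the machine does not halt, then $\iota(G_0)=G_1$. Hence $V(G_0)=V(G_1)$, and $\dim M_0=\dim M_1$ by Lemma 8.

### C.4 The Correct Schedule

Suppose the machine halts. In the correct schedule $R_{i+1}^k=P_i^k>R_i^k$. Consequently, no two sites share a level, and each key lies exactly one level below its echo. Since $R_h^k=2h+1$, the bonus is the last site. Let $n^*$ be its level.

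Call a prefix $u$ of depth $n\le n^*$ *proper* if it extends to a labelling with the correct schedule and its last level contains no echo. Let $\sigma$ be the parity of the sum of its keys. Every test with a site in $u$ has both sites in $u$. So the continuations of $u$ in $G_\sigma$, and those in $G_{1-\sigma}$, depend only on $n$. We may write
$$x_\sigma(u)=A_n,\qquad x_{1-\sigma}(u)=B_n.$$
We prove $A_n>B_n$ by downward induction on the depths of proper prefixes.

*Level $n$ holds the bonus.* The bonus has two possible values in $G_\sigma$ and one in $G_{1-\sigma}$. All later labels are forced. Hence $A_n^2=2$ and $B_n^2=1$.

*Level $n$ holds no site.* Exactly one extension of $u$ follows the correct schedule, and it is proper. Any other extension $u'$ has a deviating schedule label at level $n$. The keys in $u'$ are those of $u$, and each lies below its echo, so $\iota$ fixes $u'$. By (7), $x_0(u')=x_1(u')$. These terms cancel in the recursion of Lemma 8, leaving
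$$A_n^2-B_n^2=A_{n+1}-B_{n+1}>0.$$

*Level $n$ holds an echo.* Level $n+1$ holds its key, and neither level has schedule labels. Echo $1$ forces the even key $0$. Echo $0$ allows one even key and two odd keys. Write $\alpha=A_{n+2}$ and $\beta=B_{n+2}$, so that $\alpha>\beta>0$ by induction. Two applications of the recursion give
$$A_n^2=\sqrt\alpha+\sqrt{\alpha+2\beta},\qquad B_n^2=\sqrt\beta+\sqrt{\beta+2\alpha}.$$
Subtracting,
$$A_n^2-B_n^2=(\alpha-\beta)\left(\frac1{\sqrt\alpha+\sqrt\beta}-\frac1{\sqrt{\alpha+2\beta}+\sqrt{\beta+2\alpha}}\right)>0.$$

This completes the induction. The empty prefix is proper and has parity $0$, so $V(G_0)>V(G_1)$. By Lemma 8, $\dim M_0>\dim M_1$.

Both $\dim M_0=\dim M_1$ and $\dim M_0\le\dim M_1$ are thus equivalent to non-halting, so both problems are $\Pi^0_1$-hard. They belong to $\Pi^0_1$ because, by Theorem 1, a strict inequality between two dimensions is detected at some finite precision. ∎
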